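# Spectral Condition, Bethe Free Energy and Hardness of Certifying Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Watanabe and Fukumizu proved that the restricted Bethe free energy of a multinomial model is strictly convex if a weighted directed edge matrix has spectral radius below one. We show that, unless P = NP, no polynomial-time criterion is guaranteed to improve on this condition, even where it is very conservative. Let $\beta_W$ be the inverse temperature at which the condition fails, and $\beta_c$ the one at which convexity first fails. For Ising models of degree at most nine, with couplings of widely varying sizes, it is NP-hard to distinguish $\beta_c\le\beta_W/(1-1/r)$ from $\beta_c\ge2^r\beta_W$, where $r\ge2$ is given in unary. For pairwise models with equal edge weights, degrees of order $\Delta$ and $\Delta^{O(1)}$ states, where $\Delta$ is a large constant, it is NP-hard under randomized reductions to distinguish $\beta_c=\beta_W$ from $\beta_c=\Omega(\sqrt{\Delta/\log\Delta})\,\beta_W$. A smaller power of $\Delta$ is obtained deterministically. The conclusion of their theorem, in contrast, can be improved. Their condition implies convergence of Loopy Belief Propagation, and it contains the condition of Mooij and Kappen, as they conjectured.

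## 1 Introduction

A graphical model describes a joint distribution through interactions among a few variables at a time. Its marginals are commonly approximated by *Loopy Belief Propagation* (LBP) (Pearl, 1988), whose fixed points are the stationary points of the *Bethe free energy* (Yedidia et al., 2005). On a graph with several cycles this function need not be convex, and the output of LBP may depend on the initial messages.

Sufficient conditions for uniqueness or convergence were given by Tatikonda and Jordan (2002), Heskes (2004), Ihler et al. (2005) and Mooij and Kappen (2007). Using a graph zeta function, Watanabe and Fukumizu (2011), cited below as WF, showed that the *spectral condition* $\rho(\mathcal M(W))<1$ makes the restricted Bethe free energy strictly convex. The weights $W$ are the largest correlations that the factors can produce.

For ferromagnets the threshold is sharp (Mooij and Kappen, 2005). The weights, however, discard most of the information in a model, and other models stay convex far beyond the threshold. Watanabe (2011) classified the signed graphs on which uniqueness holds for all coupling strengths. Leisenberger et al. (2024) gave further convexity tests for binary models, and Watanabe (2026) studied how fixed points vary with the fields. This leads to our question: "How much better than the spectral condition can an efficient test be, if it may read the whole model?" We prove that no gain can be guaranteed, unless P = NP.

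First, we treat Ising models of bounded degree (Theorem 9). It is NP-hard to tell models for which the spectral condition is almost tight from models that remain convex when all couplings are multiplied by an exponentially large number. This construction uses couplings of very different sizes.

Secondly, we show that with larger alphabets a similar obstruction occurs for interactions with values in $\{0,\pm1\}$ and equal weights (Theorem 10). In one alternative the spectral condition is exactly tight. In the other, LBP is a contraction for every field, far beyond the threshold.

We complement these lower bounds by identifying $W$ with a contraction coefficient (Theorem 8). This proves the conjecture $W\le N$ of WF (Section 5.2.3), and strengthens their conclusion from uniqueness to convergence.

Recognizing convexity is known to be hard for quartic polynomials (Ahmadi et al., 2013) and signomials (Zheng et al., 2026). Approximating antiferromagnetic partition functions is hard beyond the tree uniqueness threshold (Sly and Sun, 2014). We know of no earlier hardness result for convexity of the Bethe free energy.

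Section 2 fixes notation, and Section 3 studies the weights. Section 4 states the lower bounds, which are proved in Sections 5 and 6. Section 7 discusses what remains open. Auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

### 2.1 LBP and the restricted Bethe free energy

A *multinomial model* has variables $x_i$, $i\in V$, with finite state spaces, and positive compatibility functions $\Psi_\alpha(x_\alpha)$ on factors $\alpha\subset V$. Each vertex $i$ lies in $d_i\ge1$ factors. A *field* $h$ multiplies the distribution by $\prod_ie^{h_i(x_i)}$. The parallel LBP update of the log-messages, taken modulo additive constants, is

$$\mu'_{\alpha\to i}(x_i)=\log\sum_{x_{\alpha\setminus i}}\Psi_\alpha(x_\alpha)\prod_{j\in\alpha\setminus i}\exp\Big(h_j(x_j)+\sum_{\alpha'\ni j,\ \alpha'\ne\alpha}\mu_{\alpha'\to j}(x_j)\Big).$$

LBP is *convergent* if all initial messages lead to the same fixed point. We write $\operatorname{osc}u=\max u-\min u$.

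The *restricted Bethe free energy* is the following function of positive vertex marginals $b=(b_i)$:

$$\hat F(b)=\sum_\alpha\min_{b_\alpha}\sum_{x_\alpha}b_\alpha\log\frac{b_\alpha}{\Psi_\alpha}+\sum_i(1-d_i)\sum_{x_i}b_i\log b_i .$$

Each minimum is over distributions with marginals $b_i$, $i\in\alpha$. It is attained at a distribution of the form

$$b_\alpha=\Psi_\alpha\prod_{i\in\alpha}f_i,\qquad f_i>0. \tag{1}$$

A field only subtracts the linear function $\langle h,b\rangle$, so it does not affect convexity.

### 2.2 The spectral condition

For weights $w^\alpha_{ij}$, the *directed edge matrix* $\mathcal M(w)$ has entry $w^\alpha_{ij}$ in row $\alpha\to i$ and column $\alpha'\to j$ whenever $j\in\alpha\setminus i$ and $\alpha'\ne\alpha$. Its other entries vanish. Let $W^\alpha_{ij}$ be the supremum, over distributions of the form (1), of the largest correlation between a function of $x_i$ and a function of $x_j$. The spectral radius is denoted by $\rho$.

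**Theorem 1 (WF, Sections 4.2, 5.2 and 6.1).**

(a) *The LBP fixed points with field $h$ correspond to the stationary points of $\hat F-\langle h,\cdot\rangle$.*

(b) *If the derivative of the update at a fixed point has spectral radius below one, then $\nabla^2\hat F$ is positive definite there.*

(c) *If $\rho(\mathcal M(W))<1$, then $\nabla^2\hat F$ is positive definite everywhere.*

Thus strict convexity gives uniqueness for every field. We also need the following converse.

**Lemma 2.** *If $\hat F$ is not convex, then LBP has at least two fixed points for some field.*

**Definition 3.** For a pairwise model on a simple graph, with $\Psi_{ij}=\exp(\beta J_{ij}(x_i,x_j))$ and $\beta>0$, put

$$\beta_W=\sup\{\beta:\rho(\mathcal M(W))<1\},\qquad \beta_c=\inf\{\beta:\hat F\text{ is not convex}\}.$$

By Proposition 7 below, these weights are continuous and nondecreasing in $\beta$. Hence $\beta_W\le\beta_c$.

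### 2.3 Ising models

An Ising model has $x_i=\pm1$ and $\Psi_{ij}=e^{\beta J_{ij}x_ix_j}$, so that $W_{ij}=\tanh|\beta J_{ij}|$. Let $m_i$ be the mean of $b_i$, let $\sigma_i=(1-m_i^2)^{1/2}$, and let $c_{ij}$ be the correlation coefficient of the edge belief (1). Define a symmetric matrix $H(c)$ by

$$\xi^TH(c)\xi=\sum_i\xi_i^2+\sum_{ij\in E}B_{ij},\qquad B_{ij}=\frac{c_{ij}^2(\xi_i^2+\xi_j^2)-2c_{ij}\xi_i\xi_j}{1-c_{ij}^2}.$$

The formulas of WF (Sections 3.3, 4 and 5.2) specialize to

$$\frac{\partial^2\hat F}{\partial m_i\partial m_j}=\frac{H(c)_{ij}}{\sigma_i\sigma_j},\qquad \det(I-\mathcal M(c))=\det H(c)\prod_{e\in E}(1-c_e^2). \tag{2}$$

We use three elementary facts. The last one expresses the known sharpness of the threshold for ferromagnets.

**Lemma 4.** *The correlation $c_{ij}$ has the sign of $J_{ij}$, and equals $\tanh(\beta J_{ij})$ if $m_i=m_j=0$. It satisfies $|\sigma_i-\sigma_j|\le1-|c_{ij}|$. If $|\beta J_{ij}|\le1/4$, then*

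$$\tfrac12|\beta J_{ij}|\,\sigma_i\sigma_j\le|c_{ij}|\le4|\beta J_{ij}|\,\sigma_i\sigma_j. \tag{3}$$

A *return walk* at $o$ is a walk of positive length from $o$ to $o$ in which no step reverses the preceding step. Its *weight* is the product of $c_e$ over its steps.

**Lemma 5.** *Suppose that all degrees are at most $9$ and all $|c_e|\le1/18$. Then $H(c)$ is positive definite, and $(H(c)^{-1})_{oo}=1+g$, where $g$ is the absolutely convergent sum of the weights of the return walks at $o$.*

Call a graph *branching* if it is connected, has minimum degree at least two, and is not a cycle. With positive weights, its directed edge matrix is irreducible (Kotani and Sunada, 2000).

**Lemma 6.** *On a branching graph, if all $c_e\in(0,1)$ and $\rho(\mathcal M(c))>1$, then $H(c)$ has a negative eigenvalue.*

## 3 Weights of the spectral condition

This section shows what can be gained without changing the hypothesis of Theorem 1(c). For a positive matrix $A$, put

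$$\tau(A)=\max_{x,x',y,y'}\tanh\Big(\frac14\log\frac{A(x,y)A(x',y')}{A(x',y)A(x,y')}\Big).$$

The inequality of Birkhoff (1957) and Hopf (1963) states that, if $(x_i,x_j)$ has a positive joint law $b_{ij}$, then

$$\operatorname{osc}\mathrm E[u(x_j)\mid x_i]\le\tau(b_{ij})\operatorname{osc}u\quad\text{for every function }u. \tag{4}$$

**Proposition 7.** *$W^\alpha_{ij}=\sup\tau(b_{ij})$, where $b_{ij}$ ranges over the pair marginals of the distributions (1).*

*Proof.* The square of the largest correlation is an eigenvalue of the composition of the two conditional expectations, with a nonconstant eigenfunction. By (4), it is at most $\tau(b_{ij})^2$.

Conversely, $\tau(b_{ij})$ does not depend on $f_i$ or $f_j$. Choose these two functions to concentrate on an extremal $2\times2$ submatrix, and to scale it to uniform marginals. The limiting table has correlation $\tau(b_{ij})$. ∎

Mooij and Kappen (2007) proved convergence when $\rho(\mathcal M(N))<1$, where

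$$N^\alpha_{ij}=\max_{x\ne x',\ y\ne y',\ z,z'}\tanh\Big(\frac14\log\frac{\Psi_\alpha(x,y,z)\,\Psi_\alpha(x',y',z')}{\Psi_\alpha(x',y,z)\,\Psi_\alpha(x,y',z')}\Big).$$

Here $x,x'$ are states of $i$, $y,y'$ are states of $j$, and $z,z'$ are states of $\alpha\setminus\{i,j\}$.

**Theorem 8.** *For every multinomial model, $W^\alpha_{ij}\le N^\alpha_{ij}$. If $\rho(\mathcal M(W))<1$, then LBP is convergent for every field.*

*Proof.* Up to row and column scalings, $b_{ij}(x,y)=\sum_z\Psi_\alpha(x,y,z)f(z)$ with $f>0$. A ratio of two such sums is at most the largest ratio of corresponding terms. Applying this twice gives $\tau(b_{ij})\le N^\alpha_{ij}$, and the first assertion follows.

For the second, we follow the contraction method of Mooij and Kappen. The derivative of $\mu'_{\alpha\to i}$ with respect to an incoming message $\mu_{\alpha'\to j}$ is $u\mapsto\mathrm E[u(x_j)\mid x_i]$, under a distribution of the form (1). Given two sets of messages, let $d$ be the vector of oscillations of their differences. Integrating (4) along the segment between them gives $d'\le\mathcal M(W)d$ after one update. Hence every trajectory is Cauchy, and all trajectories have the same limit. ∎

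WF (Section 5.2.3) report parameters at which uniqueness is guaranteed but a convergence test fails after 30 iterations. By Theorem 8, such a run cannot reflect actual non-convergence wherever $\rho(\mathcal M(W))<1$.

## 4 Main theoretical results

We now turn to the hypothesis of Theorem 1(c).

### 4.1 Ising models

Satisfiability is NP-complete for formulas in which each clause has at most three literals and each literal occurs at most twice (Papadimitriou, 1994, Proposition 9.3).

**Theorem 9.** *Given such a formula $\varphi$ and an integer $r\ge2$, one can construct an Ising model with the following properties, in time polynomial in $|\varphi|$ and $r$. It has $O(|\varphi|)$ spins, rational couplings and degrees at most nine, and:*

1. *$1-1/r<\beta_W\le1$.*
2. *If $\varphi$ is satisfiable, then $\hat F$ is not convex at $\beta=1$.*
3. *If $\varphi$ is unsatisfiable, then $\nabla^2\hat F$ is positive definite everywhere, for every $\beta\le2^r$.*

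### 4.2 Models with equal weights

Call a pairwise model *uniform* if every $J_{ij}$ takes values in $\{0,\pm1\}$ and every weight $W_{ij}$ equals $\tanh\beta$. If all degrees are of order $\Delta$, then $\beta_W$ is of order $1/\Delta$. Consider two alternatives.

- **Tight:** $\hat F$ is non-convex for every $\beta>\beta_W$.
- **Convergent up to $\beta_0$:** for every $\beta\le\beta_0$, LBP is convergent for every field, and $\nabla^2\hat F$ is positive definite everywhere.

**Theorem 10.** *There are absolute constants $a,C>0$ such that the following hold.*

1. *Fix $\Delta=40^k$ with $k\ge1$. Among uniform models on $\Delta$-regular graphs with at most $\Delta$ states per variable, it is NP-hard to distinguish tight models from models convergent up to $\Delta^{a-1}/8$.*
2. *Fix any sufficiently large $\Delta$. Among uniform models with degrees in $[\Delta/8,\Delta]$ and at most $\Delta^C$ states per variable, it is NP-hard under randomized reductions to distinguish tight models from models convergent up to $1/(C\sqrt{\Delta\log\Delta})$.*

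In part 1, $\beta_W\le2/\Delta$, so the gap is a factor of at least $\Delta^a/16$. The statement is of interest for large $k$.

### 4.3 Consequences for sufficient conditions

Call a test *sound* if it accepts only models whose $\hat F$ is convex. By Lemma 2, this includes any test that guarantees uniqueness, or convergence, for every field.

**Corollary 11.** *Assume P ≠ NP, and consider any sound polynomial-time test for pairwise models.*

1. *For every $r\ge2$, it rejects an Ising model of degree at most nine that satisfies the spectral condition when its couplings are multiplied by $1-1/r$, and that remains strictly convex when they are multiplied by any positive number up to $2^r$.*
2. *For all $\delta>0$ and $K\ge1$, it rejects a uniform model with $\rho(\mathcal M(W))\le1+\delta$ on which LBP remains convergent for every field when $\beta$ is multiplied by any positive number up to $K$.*

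*Proof.* A sound test rejects all the non-convex instances of the two reductions. If it accepted all the others, it would decide an NP-hard problem. For part 2, take $k$ large, and take $e^\beta$ rational with $1<(\Delta-1)\tanh\beta\le1+\delta$. ∎

The loss $1/r$ in Theorem 9 has a reason. For Ising models, exact tightness is easy to recognize.

**Proposition 12.** *For an Ising model with nonzero couplings on a branching graph, $\beta_c=\beta_W$ if and only if the product of the couplings around every cycle is positive.*

*Proof.* If all the products are positive, spin flips make the model ferromagnetic. Lemma 6 then applies at $m=0$ for every $\beta>\beta_W$.

Otherwise, consider the compact box in which each $c_e$ lies between $0$ and $\tanh(\beta_WJ_e)$. Suppose that $\mathcal M(c)$ has eigenvalue one somewhere in this box. Its entries are dominated in modulus by the irreducible matrix $\mathcal M(W)$, whose spectral radius at $\beta_W$ is one. By Wielandt's theorem (Horn and Johnson, 1990, Theorem 8.4.5), the two matrices are diagonally similar. Every cycle then has a positive product, a contradiction.

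By (2), $H(c)$ is therefore nonsingular on the box. Since $H(0)=I$, it is positive definite on a neighborhood of the box. Thus $\beta_c>\beta_W$. ∎

## 5 Analysis of Ising models

This section proves Theorem 9. A strongly coupled cycle is convex, but only barely, so it detects very weak positive feedback from a graph attached to it. By (3), sending a magnetization to $1$ effectively deletes a vertex of that graph. We arrange that sufficient feedback can be obtained exactly when $\varphi$ is satisfiable. Encoding satisfiability by induced paths is an idea of Bienstock (1991).

### 5.1 Construction

Let $\varphi$ have $n_1\ge1$ variables and $n_2\ge1$ clauses. Put

$$\ell=n_1+n_2+2,\qquad \varepsilon=2^{-r}72^{-2\ell-1},\qquad \omega=\varepsilon^{5\ell r},\qquad \gamma=\varepsilon^{5\ell}\omega^2.$$

Choose an integer $\Lambda$ with $e^{-6}\gamma\le e^{-2\Lambda}\le\gamma/4$. All these numbers can be computed in polynomial time.

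A *ladder* is a sequence of layers of vertices. The first and last layers are single vertices, called the *bottom* and the *top*. Any two vertices in consecutive layers are joined with coupling $+\varepsilon$. Any two vertices in the same layer are joined with coupling $-\varepsilon$.

The graph $G_1$ consists of the following parts.

- A ladder with $n_1$ inner layers, each containing the two literals of one variable.
- A ladder with $n_2$ inner layers, each containing the literal occurrences of one clause.
- *Cross edges.* One edge, of coupling $+\varepsilon^{3\ell}$, joins the two tops. A *conflict edge*, of coupling $-\varepsilon^{3\ell}$, joins each occurrence of a literal to the opposite literal in the first ladder.
- A vertex $o$, joined to the two bottoms by *hub edges* of coupling $+\omega$.

To obtain $G$, attach a four-cycle $1,2,3,4$ with couplings $+\Lambda$, where vertex $1$ is $o$. Add the chord $13$ with coupling $-\gamma$. An occurrence has degree at most $2+3+3+1=9$, and no other vertex has larger degree.

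For $\beta\le2^r$, the bounds (3) hold on the chord and on all edges of $G_1$, and Lemma 5 applies to $G_1$. Let $g$ be the total weight of the return walks at $o$ in $G_1$. Minimizing the quadratic form of $G_1$ over all coordinates except $\xi_1$ gives $\xi_1^2/(1+g)$. Hence the Schur complement of $H(c)$ on the four-cycle is

$$Q(\xi)=Q_0(\xi)+B_{13}-\frac g{1+g}\,\xi_1^2 . \tag{5}$$

Here $Q_0$ is the sum, over the four cycle edges, of

$$q_{ij}=\tfrac14\big[s_{ij}(\xi_i-\xi_j)^2+s_{ij}^{-1}(\xi_i+\xi_j)^2\big],\qquad s_{ij}=\frac{1+c_{ij}}{1-c_{ij}}\ge1 .$$

In particular,

$$q_{ij}\ge\tfrac14(\xi_i-\xi_j)^2,\qquad q_{ij}\ge\frac{\xi_i^2+\xi_j^2}{2s_{ij}}\ge\frac{1-c_{ij}}4(\xi_i^2+\xi_j^2). \tag{6}$$

The matrix $H(c)$ is positive definite if $Q$ is. It has a negative eigenvalue if $Q$ takes a negative value.

### 5.2 Location of the spectral threshold

Evaluate (5) at $c=W$. On the four-cycle, $s_{ij}=e^{2\beta\Lambda}$.

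Let $\beta\le1-1/r$. Every return walk begins and ends with a hub edge, and there are at most $9^t$ walks with $t$ steps. Thus

$$0\le g\le\sum_{t\ge2}9^t\omega^2\varepsilon^{t-2}\le162\,\omega^2 .$$

Also $B_{13}\ge-\gamma\|\xi\|^2\ge-\omega^2\|\xi\|^2$. By (6), $Q_0\ge e^{-2\beta\Lambda}\|\xi\|^2$, and

$$e^{-2\beta\Lambda}\ge e^{-6}\gamma^{1-1/r}\ge e^{-6}\varepsilon^{5\ell}\omega^{2-2/r}=e^{-6}\varepsilon^{-5\ell}\omega^2>163\,\omega^2 .$$

So $H(W)$ is positive definite throughout this range. By (2), the Perron eigenvalue of $\mathcal M(W)$ does not reach one. Hence $\beta_W>1-1/r$.

At $\beta=1$,

$$Q(\mathbf 1)\le4e^{-2\Lambda}-(1-e^{-2\gamma})<0 .$$

Therefore the ferromagnet with couplings $|J_e|$ is not convex. It has the same weights $W$, so Theorem 1(c) gives $\beta_W\le1$. This proves part 1.

### 5.3 Satisfiable formulas

Let $\beta=1$ and fix a satisfying assignment. Select the true literal of each variable and one true occurrence in each clause. No conflict edge joins two selected vertices. Together with $o$, the bottoms and the tops, they therefore induce a cycle in $G_1$ whose couplings are all positive.

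Set $m_i=0$ on this cycle and on the four-cycle, and let all other magnetizations tend to $1$. By (3), the correlations on all other edges of $G_1$ tend to zero. The selected cycle has $\ell$ ladder edges, one cross edge and two hub edges, so its weight $\pi$ satisfies

$$\pi\ge2^{-\ell-3}\varepsilon^{4\ell}\omega^2>5\gamma .$$

In the limit, $g=2\pi/(1-\pi)$, and

$$Q(\mathbf 1)=4e^{-2\Lambda}+(e^{2\gamma}-1)-\frac{2\pi}{1+\pi}\le5\gamma-\pi<0 .$$

The strict inequality persists at nearby interior points. This proves part 2.

### 5.4 Unsatisfiable formulas

Here we must control all magnetizations, including those that only partly suppress a vertex. We show that each leading positive contribution to $g$ is outweighed by a shorter negative walk through some of the same vertices.

**Lemma 13.** *If $\varphi$ is unsatisfiable and $\beta\le2^r$, then $g\le\beta\gamma\sigma_o^2/2$ for all magnetizations.*

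*Proof.* By (3), a return walk $v_0,\dots,v_t$ has weight

$$\prod_{j=1}^tk_{v_{j-1}v_j}\,\sigma_{v_j}^2,\qquad \tfrac12|\beta J_e|\le|k_e|\le4|\beta J_e|, \tag{7}$$

where $k_e$ has the sign of $J_e$.

Call a return walk *ordinary* if it visits $o$ only at its ends and makes at most one step along a cross edge. Call it *basic* if it goes from $o$ to a bottom, climbs one layer at each step, takes one negative edge, and then descends one layer at each step to a bottom and returns to $o$. Basic walks are ordinary, have negative weight, and have at most $2\ell$ steps.

*Step 1: the vertex sequence of every ordinary walk has a basic walk as a subsequence, with the same number of cross edges.*

A walk within a ladder from the bottom to a vertex $u$ has a climbing path to $u$ as a subsequence. Indeed, take its first visit to each lower layer and then $u$. These vertices form a path, because consecutive layers are completely joined. The same holds for descents. There are three cases.

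- The walk uses no cross edge. Its inner part is a return walk in one ladder, so its vertices do not induce a forest. It therefore visits two distinct vertices $u,u'$ of one layer, say in this order. Climb to $u$, step to $u'$, and descend.
- The walk uses a conflict edge. Keep that edge, and extract a climb before it and a descent after it.
- The walk uses the edge between the tops. Extract a full climb and a full descent. They select a truth assignment and one occurrence in each clause. Since $\varphi$ is unsatisfiable, some selected occurrence is false. Its conflict edge joins the climb to the descent and gives a basic walk.

*Step 2: the ordinary walks have nonpositive total weight.*

Assign each ordinary walk that is not basic to a basic subsequence from Step 1. Suppose that the two walks have $t$ and $t_0<t$ steps. They have equally many hub edges and equally many cross edges. Every factor $\sigma_v^2$ of the shorter walk also occurs in the longer one, with multiplicity. By (7), the ratio of their absolute weights is at most $8^{t_0}(4\beta\varepsilon)^{t-t_0}$.

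For a fixed basic walk, these ratios sum to at most

$$\sum_{t>t_0}9^t\,8^{t_0}(4\beta\varepsilon)^{t-t_0}\le72^{t_0+1}\beta\varepsilon\le1 .$$

Thus each basic walk outweighs all the walks assigned to it.

*Step 3: the remaining walks are negligible.*

A return walk that is not ordinary begins and ends with hub edges. It has at least two further steps with $|J_e|\le\varepsilon^{3\ell}$. The total absolute weight of these walks is at most

$$\sigma_o^2\sum_{t\ge4}9^t(4\beta\omega)^2(4\beta\varepsilon^{3\ell})^2(4\beta\varepsilon)^{t-4}\le2\cdot36^4\beta^4\varepsilon^{6\ell}\omega^2\sigma_o^2\le\tfrac12\beta\gamma\sigma_o^2 .$$

The last inequality uses $\beta^3\varepsilon^\ell\le(\beta\varepsilon)^3\le72^{-27}$. ∎

It remains to show that the chord absorbs this small positive term. Put $y_i=\sigma_i\xi_i$. On an edge of the four-cycle, Lemma 4 and (6) give

$$(y_i-y_j)^2\le2(\xi_i-\xi_j)^2+2(1-c_{ij})^2\xi_j^2\le16\,q_{ij}.$$

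Hence $(y_1-y_3)^2\le32Q_0$, and so $2y_1y_3\ge y_1^2-32Q_0$.

Since $c_{13}<0$, we have $B_{13}\ge2\kappa y_1y_3$, where by (3)

$$\kappa=\frac{|c_{13}|}{(1-c_{13}^2)\,\sigma_1\sigma_3}\in[\beta\gamma/2,\ 8\beta\gamma].$$

Using $g/(1+g)\le g$ in (5), and then Lemma 13, we obtain

$$Q\ge(1-32\kappa)Q_0+(\kappa\sigma_1^2-g)\,\xi_1^2\ge\tfrac12Q_0 .$$

The form $Q_0$ is positive definite by (6). This proves part 3 and completes the proof of Theorem 9. ∎

## 6 Analysis of models with equal weights

### 6.1 From projection games to graphical models

A *projection game* $\Gamma$ consists of a simple bipartite graph with sides $U$ and $U'$, a finite label set $\Sigma_i$ at each vertex, and a map $\pi_{uv}:\Sigma_u\to\Sigma_v$ for each edge with $u\in U$ and $v\in U'$. A labeling $(l_i)$ *satisfies* the edge if $\pi_{uv}(l_u)=l_v$. The game is *satisfiable* if some labeling satisfies every edge.

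Let $\theta(\Gamma)$ be the largest operator norm, over all labelings, of the $U\times U'$ zero-one matrix of satisfied edges.

We associate with $\Gamma$ the model with states $(l,s)\in\Sigma_i\times\{\pm1\}$ and interactions

$$J_{uv}\big((l,s),(l',s')\big)=ss'\,\mathbf 1[\pi_{uv}(l)=l'].$$

The largest logarithmic cross-ratio of $e^{\beta J_{uv}}$ is $4\beta$. By Proposition 7, the model is uniform.

**Lemma 14.** *Suppose that all degrees are at least three. The model is convergent up to $1/(8\theta(\Gamma))$. If $\Gamma$ is satisfiable, the model is tight.*

*Proof.* Suppose first that $(l_i)$ satisfies every edge. Let the marginals approach the face on which each $b_i$ is supported on $(l_i,\pm1)$. Any limit of an edge belief is a $2\times2$ table with the limiting marginals and cross-ratio $e^{4\beta}$. Thus $\hat F$ tends to the restricted Bethe free energy of the Ising ferromagnet on the same graph. For $\beta>\beta_W$, this limit is not convex, by Lemma 6 applied to a component of largest spectral radius. Hence $\hat F$ is not convex.

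Now let $\Gamma$ be arbitrary, let $\beta\le1/(8\theta(\Gamma))\le1/8$, and fix a field. Every update lands in the compact convex set $\mathcal D$ on which all log-messages have oscillation at most $2\beta$. For a tangent vector $\dot\mu$, define

$$u_{ij}=\sum_{k\sim i,\ k\ne j}\dot\mu_{k\to i},\qquad z_i=\max_{j\sim i}\operatorname{osc}u_{ij},\qquad \|\dot\mu\|=\|z\|_2 .$$

This is a norm modulo constants, since all degrees exceed one.

At a point of $\mathcal D$, let $b_i\propto\exp(h_i+\sum_k\mu_{k\to i})$ and $\nu_{ij}\propto b_ie^{-\mu_{j\to i}}$. Then $\nu_{ij}\le e^{2\beta}b_i$. For a state $y$ of $j$, let $\nu_{ij}^y\propto\nu_{ij}e^{\beta J_{ij}(\cdot,y)}$. The derivative of the update is represented by

$$\dot\mu'_{i\to j}(y)=\mathrm E_{\nu_{ij}^y}[u_{ij}]-\mathrm E_{\nu_{ij}}[u_{ij}].$$

Let $A_{ij}(y)$ be the set of states of $i$ whose label satisfies the edge together with the label of $y$. The function $J_{ij}(\cdot,y)$ vanishes outside this set. So the total variation distance between $\nu_{ij}^y$ and $\nu_{ij}$ is at most $(e^\beta-1)\nu_{ij}(A_{ij}(y))$. Since $(e^\beta-1)e^{2\beta}\le2\beta$, it follows that

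$$|\dot\mu'_{i\to j}(y)|\le2\beta\,b_i(A_{ij}(y))\,z_i .$$

For each $j$, choose a state $y_j$ that maximizes $\sum_{i\sim j}b_i(A_{ij}(y))z_i$. Put $P_{ji}=b_i(A_{ij}(y_j))$ for $i\sim j$, and $P_{ji}=0$ otherwise. Then $z'\le4\beta Pz$ entrywise.

Each of the two off-diagonal blocks of $P$ is an average of matrices of satisfied edges. One side uses the labels of the $y_j$, and the other side draws its labels from the $b_i$. Therefore $\|P\|\le\theta(\Gamma)$, and $\|\dot\mu'\|\le\frac12\|\dot\mu\|$.

The update is thus a contraction of $\mathcal D$, and LBP is convergent. Finally, every $b$ is a fixed point belief for the field $h=\nabla\hat F(b)$. Theorem 1(b) gives positive definiteness at $b$. ∎

### 6.2 Hard games

The games are supplied by the next lemma. Part 1 adapts the analysis of parallel repetition by Dinur and Steurer (2014). Part 2 adds random degree reduction, as in Laekhanukit (2014).

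**Lemma 15.** *There are absolute constants $a,C'>0$ such that the following hold.*

1. *For $\Delta=40^k$, it is NP-hard to distinguish satisfiable games from games with $\theta\le\Delta^{1-a}$, among $\Delta$-regular games with at most $7^k$ labels per vertex.*
2. *For all sufficiently large $\Delta$, it is NP-hard under randomized reductions to distinguish satisfiable games from games with $\theta\le C'\sqrt{\Delta\log\Delta}$, among games with degrees in $[\Delta/8,\Delta]$ and at most $\Delta^{C'}$ labels per vertex.*

Applying Lemma 14 to these games proves Theorem 10. ∎

## 7 Summary and discussions

The spectral condition gives more than was claimed for it: it guarantees convergence of LBP on every multinomial factor graph. Its threshold, on the other hand, is a computational barrier. An efficient test may do better on particular models, but unless P = NP it must miss some models that lie just above the threshold and are very far from losing convexity.

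### 7.1 Path forward

The lower bounds concern convexity, and uniqueness or convergence for all fields. They do not restrict tests that certify uniqueness for one given field.

Theorem 9 uses exponentially small couplings, and Theorem 10 uses alphabets that grow with the gap. The best possible gap for Ising models with couplings $\pm1$ is open. We also do not know whether the exponent $1/2$ in Theorem 10 is optimal. Lemma 14 cannot improve it, because a star centered in $U$ is always satisfiable, which forces $\theta=\Omega(\sqrt\Delta)$.

## Appendix A. Detailed proofs

**Proof of Lemma 2.** The derivative of the $\alpha$-term of $\hat F$ with respect to $b_i$ is $\log f_i$, up to a constant, with $f_i$ as in (1). Moreover,

$$b_i/f_i=\sum_{x_{\alpha\setminus i}}\Psi_\alpha\prod_{j\ne i}f_j,$$

so $\operatorname{osc}\log(b_i/f_i)\le\operatorname{osc}\log\Psi_\alpha$. It follows that $\hat F-\sum_i\sum_{x_i}b_i\log b_i$ is Lipschitz. Hence $\hat F$ extends continuously to the closed product of simplices. Since $t\log t$ has slope $-\infty$ at zero, every minimizer of $\hat F-\langle h,\cdot\rangle$ is interior, and so gives a fixed point.

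Suppose that the fixed point is unique for every $h$. Given an interior point $b$, let $h$ be a subgradient at $b$ of the convex envelope of $\hat F$. Then $b$ lies in the convex hull of the minimizers of $\hat F-\langle h,\cdot\rangle$, so it is the unique minimizer. Thus $\hat F$ has a supporting hyperplane at every interior point, and is convex. ∎

**Proof of Lemma 4.** Put $K=\beta J_{ij}\ne0$, $c=c_{ij}$ and $\chi=c\sigma_i\sigma_j$. Then

$$4b_{ij}(x,y)=(1+m_ix)(1+m_jy)+\chi xy .$$

This table has determinant $\chi/4$ and cross-ratio $e^{4K}$. So $c$ has the sign of $K$, and expanding the cross-ratio gives

$$\sigma_i\sigma_j\,(c+1/c)=2(\coth2K-m_im_j).$$

At $m_i=m_j=0$, this yields $c=\tanh K$. For $|K|\le1/4$, the right side has modulus between $1/(2|K|)$ and $2/|K|$. Together with $1/|c|\le|c+1/c|\le2/|c|$, this gives (3).

Finally, $\chi/\sigma_j^2$ is half the difference of the two conditional means of $x_i$, so its modulus is at most one. Hence $\sigma_j\ge|c|\sigma_i$, and by symmetry $|\sigma_i-\sigma_j|\le1-|c|$. ∎

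**Proof of Lemmas 5 and 6.** For any vector $\xi$, the numbers $a_{i\to j}=(\xi_i-c_{ij}\xi_j)/(1-c_{ij}^2)$ are the unique solution of the equations $\xi_i=a_{i\to j}+c_{ij}a_{j\to i}$. They satisfy

$$(H\xi)_i=\xi_i-\sum_{k\sim i}c_{ki}a_{k\to i}=a_{i\to j}-\sum_{k\sim i,\ k\ne j}c_{ki}a_{k\to i}. \tag{8}$$

In Lemma 5, $H$ is strictly diagonally dominant with positive diagonal, and all walk sums converge absolutely. Let $\xi_i$ be the total weight of the non-backtracking walks from $o$ to $i$, including the empty walk when $i=o$. By uniqueness, $a_{i\to j}$ is the total weight of those that do not arrive from $j$. Then (8) gives $(H\xi)_i=\delta_{io}$, and $\xi_o=1+g$.

For Lemma 6, suppose that $H$ is positive semidefinite. By the Perron–Frobenius theorem, there is $\xi>0$ with $H\xi\ge0$. If some $a_{i\to j}$ is negative, choose one with $\xi_i$ least. By (8), some $a_{k\to i}$ is negative. Then $\xi_k<\xi_i$, a contradiction.

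So $v=(c_{ij}a_{i\to j})$ is nonnegative and nonzero, and (8) gives $v\ge\mathcal M(c)v$. Pairing with the positive left Perron vector gives $\rho(\mathcal M(c))\le1$, contrary to the hypothesis. ∎

**Proof of Lemma 15.** We use two published results.

- Feige (1998): consider formulas with three distinct variables in each clause and five occurrences of each variable. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses.
- Alon (2021): for every sufficiently large even $n$, one can construct in polynomial time a $5$-regular graph on $n$ vertices whose nontrivial eigenvalues have modulus at most $4.5$.

Call formulas of the second kind *$\eta$-unsatisfiable*. Taking disjoint copies, we may assume that the number $n$ of clauses is large and even.

*A submultiplicative bound.* For a game $\Gamma$ and a function $f(u,l)\ge0$ with $u\in U$ and $l\in\Sigma_u$, define

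$$(\Gamma f)(v,l')=\sum_{u\sim v}\ \sum_{l:\,\pi_{uv}(l)=l'}f(u,l),\qquad (Tf)(u)=\sum_lf(u,l).$$

Let $\lambda(\Gamma)=\sup_{f\ge0}\|\Gamma f\|_2/\|Tf\|_2$. Taking $f$ supported on a labeling shows that $\theta\le\lambda$.

The product $\Gamma\otimes\Gamma'$ of two games has pairs of vertices, edges and labels, with componentwise projections. Products of satisfiable games are satisfiable. All the operators involved preserve nonnegativity, so we may apply the definition of $\lambda$ one coordinate at a time:

$$\|(\Gamma\otimes\Gamma')f\|\le\lambda(\Gamma)\|(T\otimes\Gamma')f\|\le\lambda(\Gamma)\lambda(\Gamma')\|(T\otimes T')f\| .$$

Hence $\lambda$ is submultiplicative. The game on $K_{p,q}$ with one label per vertex has $\lambda=\sqrt{pq}$.

*The base game.* Let $U$ be the set of clauses, each labeled by its seven satisfying assignments. Join each clause to its three variables, with the natural projections. Add $n$ dummy vertices with one label each, joined to $U$ according to the adjacency matrix of Alon's graph. The resulting game $\Gamma_0$ has degree $8$ on $U$ and degree $5$ on the other side. It is satisfiable if the formula is.

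Let $B$ be its biadjacency matrix. Then $BB^T$ has eigenvalue $40$ on the constants. Its other eigenvalues are at most $15+4.5^2<36$.

Suppose that the formula is $\eta$-unsatisfiable, and write $\lambda(\Gamma_0)^2=40-\zeta$. Take a maximizing $f$, normalized so that $x=Tf$ has $\|x\|^2=n$. By convexity of the norm, we may take $f$ supported on a labeling of $U$. Then

$$(40-\zeta)n=\|B^Tx\|^2-\sum x_ux_{u'},$$

where the sum runs over variables and over ordered pairs of clauses whose labels disagree on that variable. In particular, this sum is at most $\zeta n$.

The spectral gap shows that the component of $x$ orthogonal to the constants has squared norm at most $\zeta n/4$. Since $x\ge0$, we get $\|x-\mathbf 1\|^2\le\zeta n/2$. Thus at most $2\zeta n$ clauses have $x_u<1/2$, and they contain at most $6\zeta n$ variables. Any other variable with a disagreement contributes at least $1/2$ to the sum, so there are at most $2\zeta n$ of these.

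Give each variable without a disagreement its agreed value. At most $5\cdot8\zeta n$ clauses are then violated, so $\zeta\ge\eta/40$.

*Part 1.* The game $\Gamma_1=\Gamma_0\otimes K_{8,5}$, with the eight vertices on the side of $U$, is $40$-regular. For an $\eta$-unsatisfiable formula,

$$\lambda(\Gamma_1)\le\sqrt{40(40-\eta/40)}=:40^{1-a}.$$

The game $\Gamma_1^{\otimes k}$ has the required properties.

*Part 2.* Put $D=\Delta/2$, and take the least $k$ with $40^{ak}\ge D$. The number of labels is at most $q=7^k=D^{O(1)}$. Let $n'$ be the size of a side of $\Gamma_1^{\otimes k}$, and form $\Gamma_1^{\otimes k}\otimes K_{n',n'}$. This game has $M=2n'^2$ vertices and degree $D_0=40^kn'$.

Keep each edge independently with probability $p=D/D_0$. Delete all edges at vertices of degree above $2D$. Then repeatedly delete vertices of degree below $D/4$.

The expected number of sampled edges is $MD/2$. The expected fraction lost in the first deletion tends to zero as $D\to\infty$. For large $D$, the Chernoff and Markov inequalities show that at least $MD/3$ edges survive it with probability at least $0.9$. The second deletion removes fewer than $MD/4$ edges. The result is then nonempty and has the required degrees. It is satisfiable if the formula is.

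Suppose that the formula is $\eta$-unsatisfiable. Before sampling, $\theta\le D_0/D=1/p$. A labeling of $s$ vertices therefore satisfies at most $\min(s/p,s^2)$ edges among them. The expected number of these that are sampled is at most $s\min(1,ps)$.

Put $L=\lceil\log_2(8Dq)\rceil\ge6$. Suppose that some labeling satisfies at least $(L+1)s$ sampled edges on some set of $s$ vertices. Passing to a component, we may assume that the set is connected in the sampled graph. It then carries a sampled spanning tree and at least $Ls$ further satisfied edges.

Before sampling there are at most $M(4D_0)^{s-1}$ subtrees with $s$ vertices. A union bound over trees and labelings bounds the probability of this event by

$$\sum_{s\ge1}M(4Dq)^s\Big(\frac{e\min(1,ps)}L\Big)^{Ls}\le M\sum_{s\ge1}2^{-s}\min(1,ps)^{Ls}\le M\big(p^3+2^{1-p^{-1/2}}\big).$$

In the last step we split the sum at $s=p^{-1/2}$. The bound tends to zero as $n'\to\infty$.

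Outside this event, every subgraph of satisfied edges has a vertex of degree at most $2L+2$. For each labeling, the satisfied edges can therefore be oriented with out-degrees at most $2L+2$. As in Hayes (2006), write their adjacency matrix as $O+O^T$. The row sums of $O$ are at most $2L+2$, and its column sums are at most $2D$. Hence

$$\theta\le2\sqrt{(2L+2)\,2D}=O(\sqrt{\Delta\log\Delta}).$$

For large $n$, the reduction succeeds with probability at least $2/3$. ∎
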